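\documentclass[peerreview,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\Sg}{\mathcal{S}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Iterative Neural Networks Beyond Contraction:\\ A Converse to Hopfield's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An iterative neural network with small weights has a single fixed point, so it cannot serve as a Hopfield memory. We prove a dichotomy for larger weights, in Hilbert spaces and with proximal activations. If the weights can expand $d\ge2$ directions, then either the network has at most two layers and symmetric weights, or the weights are universal: with a suitable choice of activations and biases, an iterate of the network reproduces exactly any recurrent network of width less than $d$ and of any depth. In particular, nonsymmetric weights that can store two isolated memories become universal when they are shared among several channels. For componentwise activations and square weight matrices in general position, we show that universality at large gain has exactly two obstructions: symmetry up to diagonal scaling, and a sign condition on minors.
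\end{abstract}

\section{Introduction}
A neural network that is fed its own output is a dynamical system, and one would like to read its behaviour from its weights. Combettes and Pesquet \cite{CP} posed this problem in Hilbert spaces, with proximal operators as activations. In their model, Piotrowski and Rykaczewski \cite{PR} showed that the iteration converges to a unique fixed point when the product of the norms of the weights is less than one. They noted that this excludes Hopfield networks, which need many fixed points. Which weights, then, allow many fixed points and still control the dynamics, whatever the activations and biases? Two answers are classical. One is symmetry, which gives an energy function \cite{Hop,CG,Kos,MW}. The other is a sign condition on the weights \cite{Hir} or on their minors \cite{AMG,Kus}.

We prove converses to these results. Theorem \ref{main} shows that weights able to expand $d\ge2$ directions are either symmetric or universal. Universal weights reproduce every narrower recurrent network exactly and for all time, and they produce chaos. For example, three layers with weights $cI$ on $\R^d$ give a contraction when $0<c<1$ and are universal for every $c>1$. Corollary \ref{memory} shows that, once channels are allowed, symmetry is the only condition on the weights that permits two isolated memories and excludes chaos. Theorem \ref{comp} treats componentwise activations. For square matrices in general position, it shows that the two classical conditions are precisely the obstructions to universality at large gain.

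The closest earlier results are of three kinds. First, particular nearly symmetric networks have limit cycles \cite{DFT}, and cycles of three or more projections have no variational characterization \cite{BCC}. Second, sharp tests are known in the regime of a single equilibrium \cite{GPKB,KS}. Kharitenko and Scherer \cite{KS} obtain exactness by adding channels and interpolating a cyclically monotone nonlinearity, and we use both devices. Third, frozen random weights can represent other networks if the width or depth is increased and the normalizations or biases are tuned \cite{GRP,Wil}. Here the depth stays fixed, no width is added in Theorems \ref{main} and \ref{comp}, and the exceptional weights are identified. The idea of finding arbitrary dynamics in a rescaled return map near a periodic orbit comes from smooth dynamics, see \cite{Tur}.

\section{Preliminaries}
\subsection{Operators and matrices}
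Hilbert spaces are real and linear operators are bounded. Juxtaposition denotes composition, also for nonlinear maps. We write $A^*$ for the adjoint, $ab^*$ for the operator $x\mapsto\langle x,b\rangle a$, and $\preceq$ for the order on self-adjoint operators. A \emph{homothety} is a map $v\mapsto x+\varepsilon v$ with $\varepsilon>0$.

A square matrix is \emph{expanding} if all its eigenvalues have modulus greater than one. The submatrix of $A$ with row set $\alpha$ and column set $\beta$ is $A[\alpha,\beta]$. The group $GL_d^+$ of real matrices with positive determinant is connected, so every neighbourhood of $I$ in it generates it as a semigroup. We need a uniform version of a factorization due to Ballantine \cite{Bal}.

\begin{fact}\label{pd}
There are constants $\ell$ and $C$ such that every $Q\in SO(d)$ is a product of $\ell$ positive definite matrices of norm at most $C$. Every element of $GL_d^+$ is a product of positive definite matrices.
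\end{fact}
\begin{proof}
Let $R_t$ be the plane rotation by $t$ and let $P=\diag(2,1)$. Take the polar decomposition $PR_tPR_{-t}=S_tR_{\theta(t)}$ for $0\le t\le\pi/4$, with $\theta$ continuous and $\theta(0)=0$. At $t=\pi/4$ the product is not symmetric, so $\theta(\pi/4)\ne0$. Transposing if necessary, we see that every sufficiently small rotation is a product of three positive definite matrices of bounded norm. Every $Q\in SO(d)$ is a fixed power of an orthogonal direct sum of such rotations and an identity block. The last assertion follows by polar decomposition.
\end{proof}

\subsection{Convex analysis}
Let $\Gamma_0(\HH)$ be the set of proper lower semicontinuous convex functions on $\HH$. For $\phi\in\Gamma_0(\HH)$, the point $x=\prox_\phi(y)$ is the unique minimizer of $\phi+\frac12\|\cdot-y\|^2$. It is characterized by $y-x\in\partial\phi(x)$. We call such a map a \emph{prox}. Every prox $\tau$ satisfies $\|\tau y-\tau y'\|^2\le\langle y-y',\tau y-\tau y'\rangle$, see \cite{BC}.

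\begin{fact}[Moreau \cite{Mor}]\label{moreau}
A map $\HH\to\HH$ is a prox if and only if it is $1$-Lipschitz and is the gradient of a convex function.
\end{fact}

Thus the linear proxes are the operators $0\preceq D\preceq I$, and the proxes on $\R$ are the nondecreasing $1$-Lipschitz functions. A prox on $\R^N$ is \emph{componentwise} if it applies such a function to each coordinate. The activation operators of \cite{CP,PR} form the set $\mathcal A(\HH)$ of proxes that vanish at $0$.

\section{Setting}
\begin{assumption}
The spaces $\HH_0,\dots,\HH_n=\HH_0$ are Hilbert spaces, and the \emph{weights} $\WW=(W_1,\dots,W_n)$ are linear operators $W_i\colon\HH_{i-1}\to\HH_i$. Layer indices are read modulo $n$.
\end{assumption}

A network in \cite{CP,PR} is the composition of the layers $x\mapsto\sigma_i(W_ix+b_i)$, where $\sigma_i\in\mathcal A(\HH_i)$ and $b_i\in\HH_i$. It is convenient to absorb the biases.

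\begin{definition}
A \emph{network with weights $\WW$} is a map $g=\tau_nW_n\cdots\tau_1W_1$ in which the $\tau_i$ are proxes. It is \emph{linear}, or \emph{componentwise}, if all the $\tau_i$ are.
\end{definition}

This is the same model up to a translation of $\HH_0$, which affects none of our statements. In one direction take $\tau_i=\sigma_i(\cdot+b_i)$. In the other take $\sigma_i=\tau_i-\tau_i(0)$ and $b_i=W_i\tau_{i-1}(0)$. Our starting point is the following known result.

\begin{theorem}\label{known}
Let $g$ be a network with weights $\WW$.
\begin{enumerate}
\item \cite{PR} If $\prod_i\|W_i\|<1$, then all orbits of $g$ converge to its unique fixed point.
\item \cite[Proposition 4.3]{CP} If $\sum_{i=1}^n\langle W_iu_{i-1},u_i\rangle\le\sum_{i=1}^n\|u_i\|^2$ for all $u_i\in\HH_i$ with $u_0=u_n$, then the fixed point set $\Fix(g)$ is convex.
\end{enumerate}
\end{theorem}

We use three operations on weights. The tuple $\gamma\WW$ has every weight multiplied by a \emph{gain} $\gamma>0$. The tuple $\WW^p$ is $\WW$ repeated $p$ times, so its networks have $np$ independent activations. The tuple $\WW^{[m]}$ consists of the operators $W_i\oplus\dots\oplus W_i\colon\HH_{i-1}^m\to\HH_i^m$. It describes $m$ \emph{channels} that share the weights and may be coupled by the activations.

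\begin{definition}
The weights are \emph{symmetric} if $n=1$ and $W_1=W_1^*$, or if $n=2$ and $W_2=\lambda W_1^*$ for some $\lambda>0$. They are \emph{$d$-expanding} if some linear network with these weights has a $d$-dimensional invariant subspace on which it is expanding.
\end{definition}

Let $\mathcal N_d$ be the set of finite compositions of proxes on $\R^d$ and affine maps of $\R^d$ with nonnegative determinant. Define $\mathcal N_d^c$ in the same way with componentwise proxes. A singular matrix has the form $B\diag(I,0)B'$ with $B,B'\in GL_d^+$, and translations are componentwise proxes. Hence each class is generated by $GL_d^+$ and its proxes.

\begin{definition}
The weights are \emph{$d$-universal} if the following holds. For every $F\in\mathcal N_d$ and every bounded $K\subset\R^d$, there are a network $g$ with weights $\WW$, an integer $m\ge1$, and continuous affine maps $E\colon\R^d\to\HH_0$ and $\pi\colon\HH_0\to\R^d$ such that
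\begin{equation}\label{sim}
\pi E=I\qquad\text{and}\qquad g^m=EF\pi\quad\text{on a neighbourhood of }E(K).
\end{equation}
When all $\HH_i=\R^N$, the weights are \emph{componentwise universal} if this holds with $d=N$ for every $F\in\mathcal N_N^c$, with $g$ componentwise.
\end{definition}

\begin{remark}\label{chaos}
After padding with zeros, $\mathcal N_d$ contains every network whose layers have dimension less than $d$, whatever its weights and depth. Likewise $\mathcal N_d^c$ contains every such componentwise network. If $F(K)\subset K$, then \eqref{sim} gives $g^{mk}E=EF^k$ on $K$ for all $k$. Already $\mathcal N_2^c$ contains the tent map $(s,t)\mapsto(1-2s_+-2(-s)_+,0)$. So universality with $d\ge2$ yields networks with positive topological entropy on a compact invariant set.
\end{remark}

The next assumption is used only for componentwise activations. It holds for almost all square matrices.

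\begin{assumption}\label{generic}
All $\HH_i=\R^N$ with $N\ge2$, and all minors of all $W_i$ are nonzero.
\end{assumption}

\begin{definition}
Under Assumption \ref{generic}, the weights are \emph{symmetrizable} if $n=1$ and $\Lambda W_1$ is symmetric, or if $n=2$ and $W_2=\Lambda W_1^*\Lambda'$, for some positive diagonal $\Lambda,\Lambda'$. For index sets of size $k$, let $s_i(\alpha,\beta)$ be the sign of $\det W_i[\alpha,\beta]$. The weights are \emph{$k$-coherent} if
\begin{equation}\label{coh}
s_{i+1}(\alpha,\beta)\,s_i(\beta,\delta)\quad\text{is independent of $\beta$, for all }i,\alpha,\delta.
\end{equation}
\end{definition}

Condition \eqref{coh} says that all rows of $s_{i+1}$ and all columns of $s_i$ agree up to sign with one vector $\epsilon_i$. Equivalently, $s_i=\pm\epsilon_i\epsilon_{i-1}^*$ for sign vectors $\epsilon_i$ with $\epsilon_n=\epsilon_0$. For $k=1$ this means that, after changing the signs of some neurons, each $W_i$ is entrywise positive or entrywise negative. For general $k$ it is a signed form of strict sign-regularity of order $k$ \cite{AMG,Kus}.

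\section{Results}
\subsection{Symmetry and cycles}
We first recall the classical energy argument \cite{Kos,MW} in the present setting.

\begin{proposition}\label{energy}
If $\WW$ is symmetric, every periodic point of every network with weights $\WW$ has period at most two. Hence $\WW$ is not $d$-universal for any $d\ge2$. Similarly, symmetrizable weights are not componentwise universal.
\end{proposition}
\begin{proof}
Let $n=2$ and $\tau_i=\prox_{\phi_i}$. Layer $i$ replaces $x_i$ by the unique minimizer, in that variable, of
\[
\lambda\big(\phi_1(x_1)+\tfrac12\|x_1\|^2\big)+\phi_2(x_2)+\tfrac12\|x_2\|^2-\lambda\langle W_1x_2,x_1\rangle .
\]
Along a periodic orbit this function is finite and nonincreasing, hence constant, so the orbit is a fixed point. For $n=1$, apply this to $g^2$. Universality applied to a rotation of order three would give a point of period three for $g^m$, which is impossible. Symmetrizable weights are symmetric for diagonally weighted inner products, and a componentwise prox remains a prox for these.
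\end{proof}

Conversely, a cycle can serve as a clock. It visits each activation at several separate places, and the activation can be programmed independently near each of them.

\begin{definition}
Let $p\ge2$, let $x_t\in\HH_t$ be an $np$-periodic sequence, and put $y_t=W_tx_{t-1}$. Write $s\sim t$ if $s-t$ is divisible by $n$ but not by $np$. The sequence is a \emph{strict $p$-cycle} if there is an $np$-periodic real sequence $c_t$ with
\begin{equation}\label{strict}
c_s>c_t+\langle y_t-x_t,x_s-x_t\rangle\qquad(s\sim t).
\end{equation}
It is a \emph{componentwise strict $p$-cycle} if, for every coordinate $j$,
\begin{equation}\label{cstrict}
0<\frac{(x_s-x_t)_j}{(y_s-y_t)_j}<1\qquad(s\sim t).
\end{equation}
An integer $m$ is an \emph{unrolling time} of $\WW$ if, for every network $h$ with weights $\WW^m$ and every bounded $K\subset\HH_0$, there are a network $g$ with weights $\WW$ and a homothety $\Theta$ such that $g^m\Theta=\Theta h$ on $K$. In the componentwise version, $h$ and $g$ are componentwise.
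\end{definition}

\begin{proposition}\label{unroll}
The following hold in both the general and the componentwise version.
\begin{enumerate}
\item If $\WW$ has a strict $p$-cycle, then $p$ is an unrolling time of $\WW$.
\item If $p$ is an unrolling time of $\WW$ and $q$ is one of $\WW^p$, then $pq$ is one of $\WW$.
\end{enumerate}
\end{proposition}
\begin{proof}
1) Let $h$ have activations $\tau_t=\prox_{\psi_t}$, $1\le t\le np$. Choose $R$ bounding the norms of all inputs that they receive when $h$ is applied to $K$. It suffices to find $\varepsilon>0$ and proxes $\sigma_1,\dots,\sigma_n$ such that
\begin{equation}\label{glue}
\sigma_i(y_t+\varepsilon v)=x_t+\varepsilon\tau_t(v)\qquad(\|v\|\le R,\ t\equiv i \bmod n).
\end{equation}
Indeed, step $t$ then maps $x_{t-1}+\varepsilon u$ to $x_t+\varepsilon\tau_t(W_tu)$, and $\Theta(v)=x_0+\varepsilon v$ works.

Fix $i$. For $t\equiv i$ and $\|v\|\le R$, put
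\begin{gather*}
z_{t,v}=x_t+\varepsilon\tau_tv,\qquad q_{t,v}=y_t+\varepsilon v-z_{t,v},\\
c_{t,v}=c_t+\varepsilon\langle y_t-x_t,\tau_tv\rangle+\varepsilon^2\psi_t(\tau_tv).
\end{gather*}
We claim that, for small $\varepsilon$ and all such pairs,
\begin{equation}\label{interp}
c_{s,w}\ge c_{t,v}+\langle q_{t,v},z_{s,w}-z_{t,v}\rangle .
\end{equation}
For $s=t$ this is $\varepsilon^2$ times the subgradient inequality for $v-\tau_tv\in\partial\psi_t(\tau_tv)$. The same inequality, used between $v$ and $0$ in both directions, shows that $\psi_t(\tau_tv)$ is bounded for $\|v\|\le R$. Hence for $s\sim t$ the two sides of \eqref{interp} converge uniformly to those of \eqref{strict} as $\varepsilon\to0$. This proves the claim.

Following Rockafellar's construction (see \cite{BC}), set $\phi_i(z)=\sup_{t,v}\big(c_{t,v}+\langle q_{t,v},z-z_{t,v}\rangle\big)$. By \eqref{interp}, $\phi_i(z_{t,v})=c_{t,v}$. So $\phi_i\in\Gamma_0(\HH_i)$ and $q_{t,v}\in\partial\phi_i(z_{t,v})$, which means that $\sigma_i=\prox_{\phi_i}$ satisfies \eqref{glue}.

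In the componentwise case, read \eqref{glue} one coordinate at a time. By \eqref{cstrict}, for small $\varepsilon$ it prescribes a nondecreasing $1$-Lipschitz function on $p$ disjoint intervals. Extend it affinely across the gaps and by constants outside.

2) Given $h$ with weights $\WW^{pq}$, choose $f$ with weights $\WW^p$ such that $f^q\Theta'=\Theta'h$ on $K$. Then choose $g$ such that $g^p\Theta=\Theta f$ on the bounded set $\bigcup_{0\le j<q}f^j(\Theta'K)$. It follows that $g^{pq}\Theta\Theta'=\Theta\Theta'h$ on $K$.
\end{proof}

\subsection{General activation operators}
Let $D_2,\dots,D_n$ be linear proxes and put $L=D_nW_n\cdots D_2W_2$, with $L=I$ if $n=1$. For a linear map $Z\colon\R^d\to\HH_1$ with $\|Z\|\le1$, we call the matrix
\[
A=Z^*W_1LZ
\]
a \emph{compression} of $\WW$. If $0\prec P\preceq I$, then $AP$ is similar to a compression, namely the one given by $ZP^{1/2}$. The next proposition reduces our problem to matrices.

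\begin{proposition}\label{compress}
If $\WW$ is $d$-expanding, it has an expanding compression of order $d$. For every invertible compression $A$ there are linear maps $U\colon\R^d\to\HH_0$ and $\Pi\colon\HH_0\to\R^d$ with $\Pi U=I$ such that $UAT\Pi$ is a network with weights $\WW$ for every prox $T$ on $\R^d$. This network is linear if $T$ is.
\end{proposition}
\begin{proof}
Suppose that $LD_1W_1U_0=U_0A$, with $U_0\colon\R^d\to\HH_0$ injective and $A$ expanding. Put $Y=W_1U_0$ and $Z=D_1Y$. Since $LZ=U_0A$, the map $Z$ is injective, and $Z^*Y=Y^*D_1Y\succeq Z^*Z\succ0$. Replacing $U_0$ by $U_0(Z^*Y)^{-1/2}$, and $A$ by a similar matrix, we may assume $Z^*Y=I$. Then $\|Z\|\le1$ and $Z^*W_1LZ=Z^*YA=A$.

For the second assertion take $U=LZA^{-1}$ and $\Pi=Z^*W_1$. By Fact \ref{moreau}, $ZTZ^*$ is a prox. The network with activations $ZTZ^*,D_2,\dots,D_n$ equals $UAT\Pi$.
\end{proof}

We now show that only symmetry can prevent cycles.

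\begin{proposition}\label{rigid}
If an expanding compression of $\WW$ has a negative eigenvalue, then $\WW$ has a strict $2$-cycle. If $\WW$ is $2$-expanding and has no strict cycle, then $\WW$ is symmetric.
\end{proposition}
\begin{proof}
\emph{Step 1.} Suppose an expanding compression $A$ has an eigenvalue $\rho\zeta$, where $\rho>1$ and $\zeta$ is a root of unity of order $p\ge2$. Multiply each activation of the linear network $UA\Pi$ by $\rho^{-1/n}$. We obtain a linear network with all $\|D_i\|<1$ and a point $x_0$ of exact period $p$. Its trajectory $x_t=D_ty_t$ satisfies $x_s\ne x_t$ for $s\sim t$. Put $c_t=\frac12\langle y_t-x_t,x_t\rangle$ and $v=y_s-y_t$. Then
\[
c_s-c_t-\langle y_t-x_t,x_s-x_t\rangle=\tfrac12\langle v-D_tv,D_tv\rangle\ge\tfrac12(1-\|D_t\|)\langle v,D_tv\rangle>0,
\]
because $D_tv\neq0$. So $\WW$ has a strict $p$-cycle. The case $\zeta=-1$ is the first assertion. From now on, assume that $\WW$ is $2$-expanding and has no strict cycle.

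\emph{Step 2: every expanding compression $A$ of order two has positive eigenvalues.} Negative eigenvalues are excluded by Step 1. Suppose the eigenvalues are nonreal. For $s\le1$ close to $1$, the matrix $A\diag(1,s)$ is expanding and has nonreal eigenvalues, whose arguments have cosine $(a_{11}+sa_{22})/(2\sqrt{s\det A})$. This function of $s$ is either identically zero or nonconstant on every interval. In both cases some $s$ gives an argument that is a rational multiple of $\pi$, contrary to Step 1.

\emph{Step 3: every such $A$ is symmetric.} Let its eigenvalues be $1<\mu\le\mu'$. In a suitable orthonormal basis, write
\[
A=\begin{pmatrix}\mu&c\\0&\mu'\end{pmatrix},\qquad\text{and let}\qquad P=\begin{pmatrix}1&\varepsilon\\\varepsilon&\mu/\mu'\end{pmatrix}.
\]
The characteristic polynomial of $AP$ has discriminant $4c\mu\varepsilon+O(\varepsilon^2)$. As $\varepsilon\to0$, its roots tend to $\mu$ and $\|P\|\to1$. If $c\ne0$, then $AP/\|P\|$ is expanding with nonreal eigenvalues for some small $\varepsilon$. This contradicts Step 2.

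\emph{Step 4.} Take an expanding compression of order two. Its existence shows that every $W_i$ has rank at least two. Replace $Z$ by $(1-\varepsilon)Z$ and $D_i$ by $(1-2\varepsilon)D_i+\varepsilon I$, with $\varepsilon>0$ small. Then all nearby $Z$ and all nearby self-adjoint $D_i$ also give expanding compressions. By Step 3, the polynomial $A-A^*$ in $(Z,D_2,\dots,D_n)$ vanishes on an open set, hence everywhere. Therefore
\[
W_1D_nW_n\cdots D_2W_2\quad\text{is self-adjoint for all self-adjoint }D_2,\dots,D_n.
\]
For $n=1$ this says $W_1=W_1^*$.

For $n\ge2$, take $D_i=e_ie_i^*$ with arbitrary $e_i\in\HH_i$. The operator becomes $\kappa\,(W_1e_n)(W_2^*e_2)^*$, where $\kappa=\prod_{i=3}^n\langle W_ie_{i-1},e_i\rangle$ is nonzero on a dense set. So $W_1e_n$ and $W_2^*e_2$ are always linearly dependent. If $n\ge3$, then $e_2$ and $e_n$ vary independently, which contradicts the rank bound.

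Thus $n=2$, and $W_2^*e=\lambda(e)W_1e$ whenever $W_1e\ne0$. If $W_1e$ and $W_1e'$ are independent, comparison with $e+e'$ gives $\lambda(e)=\lambda(e')$. As $W_1$ has rank at least two, $\lambda$ is constant, and $W_2^*=\lambda W_1$ by density. Now $A=\lambda Z^*W_1D_2W_1^*Z$, so Step 2 gives $\lambda>0$.
\end{proof}

The following proposition shows that sufficiently many independent activations can produce any target map.

\begin{proposition}\label{long}
Let $A$ be an expanding compression of order $d$, let $U,\Pi$ be as in Proposition \ref{compress}, and let $F\in\mathcal N_d$. For all sufficiently large $m$ with $\det A^m>0$, the map $UF\Pi$ is a network with weights $\WW^m$.
\end{proposition}
\begin{proof}
Since $\Pi U=I$, it suffices to write $F=(AT_m)\cdots(AT_1)$ with proxes $T_j$.

For $k\ge2$, use polar decomposition to choose an orthogonal $Q_k$ such that $A^*A^{1-k}Q_k$ is positive definite. The congruent matrix $A^{1-k}Q_kA^{-1}$ is then positive definite too. Let $a_k$ be the reciprocal of its norm, and put $P_k=a_kA^{1-k}Q_kA^{-1}$. Then $P_k$ is a prox, and $a_k\to\infty$ because $A$ is expanding. If $G$ is an $a_k$-Lipschitz gradient of a convex function, then
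\begin{equation}\label{block}
Q_kG=A^{k-2}\,(AP_k)\,\big(A(G/a_k)\big)
\end{equation}
is a composition of $k$ factors of the required form.

By Fact \ref{pd}, $F=G_r\cdots G_1$, where the $G_j$ are Lipschitz gradients of convex functions. For large $m$, write $m=k_1+\dots+k_{r+\ell}$ so that every $a_{k_j}$ exceeds $C$ and the Lipschitz constants of $G_1,\dots,G_r$. Put $O_0=I$ and $O_j=Q_{k_j}O_{j-1}$. The determinant of $O_{r+\ell}$ has the sign of $\det A^m$. So Fact \ref{pd} gives $O_{r+\ell}^{-1}=G_{r+\ell}\cdots G_{r+1}$ with positive definite factors of norm at most $C$.

Each $O_{j-1}G_jO_{j-1}^{-1}$ is an $a_{k_j}$-Lipschitz gradient of a convex function. By \eqref{block}, $O_jG_jO_{j-1}^{-1}$ is a composition of $k_j$ factors of the required form. The composition of these maps telescopes to $O_{r+\ell}G_{r+\ell}\cdots G_1=F$.
\end{proof}

We can now prove the dichotomy.

\begin{theorem}\label{main}
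Let $\WW$ be $d$-expanding, with $d\ge2$. Then $\WW$ is either symmetric or $d$-universal, and not both.
\end{theorem}
\begin{proof}
Proposition \ref{energy} shows that the alternatives are exclusive. Suppose $\WW$ is not symmetric. Then no $\WW^p$ is symmetric: the only case to check is $n=1$, $p=2$, where $W_1=\lambda W_1^*$ forces $\lambda=1$ by comparing norms. Every real matrix of order at least two has an invariant plane, so all $\WW^p$ are $2$-expanding. By Proposition \ref{rigid}, each of them has a strict cycle.

Proposition \ref{unroll} therefore gives unrolling times $p_1,\ p_1p_2,\ p_1p_2p_3,\dots$ of $\WW$, with all $p_j\ge2$. Fix an expanding compression $A$ of order $d$. If $\det A<0$, then $A$ has a negative eigenvalue and we may take $p_1=2$. So there are arbitrarily large unrolling times $m$ with $\det A^m>0$.

Given $F$ and $K$, choose such an $m$ to which Proposition \ref{long} applies. We obtain a network $g$ with weights $\WW$ and a homothety $\Theta$ such that $g^m\Theta=\Theta UF\Pi$ on an open ball containing $U(K)$. Then \eqref{sim} holds with $E=\Theta U$ and $\pi=\Pi\Theta^{-1}$.
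\end{proof}

When channels are allowed, the ability to store two memories already supplies the expansion.

\begin{corollary}\label{memory}
Suppose some network with weights $\WW$ has a nonconvex fixed point set, for instance one with two isolated points. Then either $\WW$ is symmetric, or $\WW^{[nd]}$ is $d$-universal for every $d\ge2$.
\end{corollary}
\begin{proof}
No $W_i$ is zero, since the network is not constant. For $u=(u_1,\dots,u_n)$ and $u_0=u_n$, put $q_i(u)=\langle W_iu_{i-1},u_i\rangle-\|u_i\|^2$. We claim that the convex cone generated by the vectors $q(u)\in\R^n$ meets the open positive orthant.

Otherwise, separation gives $\lambda_i\ge0$, not all zero, with $\sum_i\lambda_iq_i\le0$. If $\lambda_{i-1}=0<\lambda_i$, this inequality fails for a suitable $u$ supported on layers $i-1$ and $i$. Hence all $\lambda_i>0$. Multiply the inner product of $\HH_i$ by $\lambda_i$, which does not change the set of proxes. Theorem \ref{known} now shows that all fixed point sets are convex, a contradiction.

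By Carath\'eodory's theorem and homogeneity, there are $u^1,\dots,u^n$ with $\sum_jq_i(u^j)>0$ for all $i$. The vectors $v_i=(u_i^1,\dots,u_i^n)$ satisfy $\langle W_i^{[n]}v_{i-1},v_i\rangle>\|v_i\|^2$. If $D_i$ is the orthogonal projection onto $\R v_i$, then $D_iW_i^{[n]}v_{i-1}=\kappa_iv_i$ with $\kappa_i>1$. Taking $d$ copies shows that $\WW^{[nd]}$ is $d$-expanding. It is symmetric only if $\WW$ is, so Theorem \ref{main} applies.
\end{proof}

The next corollary is a counterpart to the norm condition of \cite{PR}. Let $\nu(W)=\sup|\langle We,e\rangle|$ be the numerical radius, taken over unit vectors of the complexification.

\begin{corollary}
Let $\WW$ be nonsymmetric. If $\prod_i\|W_i\|>2^n$, or if $n=1$ and $\nu(W_1)>1$, then $\WW^{[d]}$ is $d$-universal for every even $d$. For $n=1$ the threshold is exact: with any number of channels, $g^k$ has Lipschitz constant at most $\mathrm e\,\nu(W_1)^k$ for every network $g$ and every $k\ge1$.
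\end{corollary}
\begin{proof}
Identify two channels with the complexification. It suffices to find complex orthogonal projections $P_i$ of rank one with $|\tr(P_nW_n\cdots P_1W_1)|>1$. Indeed, this linear network multiplies the range of $P_n$, a real plane, by that trace, and we apply Theorem \ref{main} to $d/2$ copies.

If $n=1$ and $\nu(W_1)>1$, such a projection exists by definition. If $\prod_i\|W_i\|>2^n$, choose unit vectors $a_i,b_i\in\HH_i$ with
\[
\tr(a_nb_n^*W_n\cdots a_1b_1^*W_1)=\prod_i\langle W_ia_{i-1},b_i\rangle>2^n.
\]
The identity $ab^*=\frac14\sum_{k=0}^3\mathrm i^k(a+\mathrm i^kb)(a+\mathrm i^kb)^*$ writes each $a_ib_i^*$ as a combination of rank-one projections whose coefficients have moduli summing to $2$. Expanding the trace gives the required $P_i$.

For the last assertion, note that adding channels does not change $\nu$. Let $u_t=g^tx-g^tx'$, assume $u_k\ne0$, and put $e_t=u_t/\|u_t\|$. The prox inequality gives $\|u_t\|/\|u_{t-1}\|\le\langle W_1e_{t-1},e_t\rangle$. With $f(\theta)=\sum_{t=0}^k\mathrm e^{\mathrm it\theta}e_t$, the sum of these $k$ positive numbers is the mean of $\mathrm e^{\mathrm i\theta}\langle W_1f,f\rangle$, so it is at most $(k+1)\nu(W_1)$. Their product is therefore at most $(1+1/k)^k\nu(W_1)^k$.
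\end{proof}

\begin{remark}
Neither the condition $d\ge2$ nor the channels in Corollary \ref{memory} can be dropped if one wants to conclude chaos. Three scalar layers with weights greater than one are nonsymmetric and can store many memories, but all their networks are nondecreasing maps of $\R$.
\end{remark}

\subsection{Componentwise activations}
Assumption \ref{generic} is in force from now on. The projections used above are no longer available, so we need a different rigidity argument.

\begin{proposition}\label{spec}
Suppose that $D_nW_n\cdots D_1W_1$ has its spectrum in $[0,\infty)$ for all nonnegative diagonal $D_i$. Then $\WW$ is symmetrizable or $1$-coherent. For $n=1$ it suffices that $W_1$ has positive diagonal and that, for all nonnegative diagonal $D$, the eigenvalues of $DW_1$ with positive real part are real.
\end{proposition}
\begin{proof}
Taking all $D_i$ of rank one shows that
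\begin{equation}\label{loops}
\prod_{i=1}^n(W_i)_{j_ij_{i-1}}>0\qquad\text{for all }j_1,\dots,j_n=j_0 .
\end{equation}

\emph{Case $n\ge3$.} Varying $j_i$ in \eqref{loops}, with $j_{i-1}$ and $j_{i+1}$ arbitrary, gives \eqref{coh} for $k=1$.

\emph{Case $n=2$.} Write $W_1=(a_{jl})$ and $W_2^*=(b_{jl})$. By \eqref{loops}, $q_{jl}=b_{jl}/a_{jl}>0$. Call two rows of $W_1$ equivalent if their sign patterns are equal or opposite. If all rows are equivalent, then $\WW$ is $1$-coherent.

Otherwise, take inequivalent rows $j,j'$. The sign of $a_{jl}a_{j'l}$ splits the columns into two nonempty classes. Take $l,l'$ in different classes. Let $D_1$ have entries $1$ and $t>0$ at $j$ and $j'$, and zeros elsewhere. The principal block of $W_2D_1W_1$ on $\{l,l'\}$ has positive diagonal, and its off-diagonal entries are
\[
b_{jl}a_{jl'}+t\,b_{j'l}a_{j'l'}\qquad\text{and}\qquad b_{jl'}a_{jl}+t\,b_{j'l'}a_{j'l}.
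\]
Choose $D_2$ supported on $\{l,l'\}$ so that the diagonal entries become equal. Since the spectrum is real, the two displayed entries never have opposite signs. Each changes sign at one positive value of $t$, so these values coincide. This means $q_{jl}/q_{j'l}=q_{jl'}/q_{j'l'}$. As this holds for all pairs of columns from different classes, rows $j$ and $j'$ of $(q_{jl})$ are proportional. This is true for all inequivalent pairs of rows, so $(q_{jl})$ has rank one, and $\WW$ is symmetrizable.

\emph{Case $n=1$.} Write $W=W_1=(w_{jl})$. We use only the weaker hypothesis, which follows from the first one by \eqref{loops}. Taking $D$ with two nonzero entries $1/w_{jj}$ and $1/w_{ll}$ shows that $w_{jl}w_{lj}>0$. Call a triangle $\{j,k,l\}$ \emph{frustrated} if $w_{jk}w_{kl}w_{lj}<0$, and \emph{reversible} if $w_{jk}w_{kl}w_{lj}=w_{kj}w_{lk}w_{jl}$. If no triangle is frustrated, then \eqref{coh} holds for $k=1$. So let $\{1,2,3\}$ be frustrated. We claim that this triangle is reversible for
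\[
\widetilde W(t)=(w_{jl}+t\,w_{j4}w_{4l})_{j,l\le3},\qquad\text{for every }t\in\R .
\]
If $N=3$, omit the index $4$ and take $t=\varepsilon=0$ throughout.

We use the sign-change argument of Longuet-Higgins \cite{LH}. Let $D=\diag(d_1,d_2,d_3,\varepsilon,0,\dots,0)$, where $d$ lies in the simplex $\Sigma=\{d\ge0:d_1+d_2+d_3=1\}$. The eigenvalue $\lambda$ of $DW$ with largest real part has real part at least $\tr(DW)/N\ge\min_jw_{jj}/N$. Hence it is real, and it depends continuously on $D$.

Let $\varepsilon=0$ and $d\in\partial\Sigma$. By Perron's theorem in order two, $\lambda$ is simple and its eigenvector $u$ has the same support as $d$. On the open edge $\{j,l\}$ it satisfies $u_ju_lw_{jl}>0$. Since the triangle is frustrated, a unit eigenvector continued once around $\partial\Sigma$ returns with the opposite sign. Simplicity on $\partial\Sigma$ and this sign change persist for small $\varepsilon\ge0$. As $\Sigma$ is simply connected, $\lambda$ must have algebraic multiplicity $r\ge2$ at some interior point $d$.

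Put $\chi(z,d)=\det(zI-DW)$. At this point $\partial\chi/\partial d_j(\lambda,d)=0$ for $j\le3$. Otherwise, changing $d_j$ by a small $\eta$ would give $r$ roots $\lambda+(c\eta)^{1/r}(1+o(1))$ with $c\neq0$, and for one sign of $\eta$ some of them would be nonreal. Let
\[
t=\frac{\varepsilon}{\lambda-\varepsilon w_{44}},\qquad Z=\widetilde W(t)-\lambda\diag(d_1,d_2,d_3)^{-1}.
\]
With $\lambda$ and $\varepsilon$ fixed, the Schur complement formula shows that $\chi(\lambda,d)$ is a nonzero constant times $d_1d_2d_3\det Z$. So $\det Z$ and the three principal minors of $Z$ of order two vanish. Put $\pi_+=z_{12}z_{23}z_{31}$ and $\pi_-=z_{21}z_{32}z_{13}$. These four equations give
\[
\pi_+\pi_-=(z_{11}z_{22}z_{33})^2,\qquad \pi_++\pi_-=2z_{11}z_{22}z_{33},
\]
and hence $\pi_+=\pi_-$. Letting $\varepsilon\downarrow0$ produces infinitely many values of $t$ for which this polynomial identity holds. This proves the claim. In particular, every frustrated triangle of $W$ is reversible.

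Next we show that all faces of a tetrahedron with a frustrated face are reversible. Let the tetrahedron be $\{1,2,3,4\}$, with $\{1,2,3\}$ frustrated. Each edge lies in two faces, so a second face is frustrated, say $\{1,2,4\}$. A positive diagonal similarity preserves all our hypotheses and lets us assume $w_{1j}=w_{j1}$ for all $j$. Reversibility of the two faces gives $w_{23}=w_{32}$ and $w_{24}=w_{42}$. Differentiating $\log(\pi_+/\pi_-)=0$ at $t=0$ now gives
\[
(w_{34}-w_{43})\Big(\frac{w_{14}}{w_{13}}-\frac{w_{24}}{w_{23}}\Big)=0 .
\]
The second factor is nonzero by Assumption \ref{generic}. So $w_{34}=w_{43}$, and all four faces are reversible.

Finally, keep $\{1,2,3\}$ frustrated and $w_{1j}=w_{j1}$ for all $j$. By the last paragraph, $w_{jk}=w_{kj}$ whenever $j\le3$. Let $k,l>3$ be distinct. The index $k$ lies in a frustrated triangle $\{j,j',k\}$ with $j,j'\le3$. Hence $\{j,k,l\}$ is reversible, and $w_{kl}=w_{lk}$. So $W$ is symmetric after a positive diagonal similarity, that is, $\WW$ is symmetrizable.
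\end{proof}

This spectral statement produces cycles.

\begin{proposition}\label{ccycle}
If $\WW$ is neither symmetrizable nor $1$-coherent, there is $p\ge2$ such that $\gamma\WW$ has a componentwise strict $p$-cycle for all large $\gamma$. If $\det(W_n\cdots W_1)<0$, one can take $p=2$.
\end{proposition}
\begin{proof}
By Proposition \ref{spec}, some $M=D_nW_n\cdots D_1W_1$ with nonnegative diagonal $D_i$ has an eigenvalue outside $[0,\infty)$. If $\det(W_n\cdots W_1)<0$, take $D_i=I$ and a negative eigenvalue.

Suppose the eigenvalue is nonreal. Each leading principal minor $\mu_k$ of $M$ is a nonzero polynomial in the $D_i$. After a perturbation, we may therefore assume that all $\mu_k\ne0$. The matrices $\diag(1,s,\dots,s^{N-1})M$, $0<s\le1$, are invertible and have the same form as $M$. The $k$th elementary symmetric function of their eigenvalues is $s^{k(k-1)/2}(\mu_k+O(s))$. So, as in \cite{FF}, the eigenvalues are asymptotic to $s^{k-1}\mu_k/\mu_{k-1}$ as $s\to0$, where $\mu_0=1$. For small $s$ they have distinct moduli and are real. By continuity, for some $s$ there is a nonreal eigenvalue whose argument is a rational multiple of $\pi$.

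In all cases, after scaling, $M$ has an eigenvalue $\zeta$ that is a root of unity of order $p\ge2$. Let $z_0$ be an eigenvector, and put $z_t=D_tW_tz_{t-1}$ and $x_t=\operatorname{Re}(\mathrm e^{\mathrm i\theta}z_t)$. Call neuron $j$ of layer $i$ active if $(z_i)_j\ne0$. Each layer has an active neuron. For generic $\theta$, every active neuron satisfies
\begin{equation}\label{order}
(x_s-x_t)_j\,(y_s-y_t)_j>0\qquad(s\sim t),
\end{equation}
where $y_t=W_tx_{t-1}$. These inequalities survive small changes of the periodic sequence $(x_t)$. Since no weight entry vanishes, a small generic change of the active coordinates gives every inactive neuron $p$ distinct inputs. Now replace the zero outputs of the inactive neurons by $\varepsilon$ times these inputs. For small $\varepsilon>0$, \eqref{order} holds for all neurons. Multiplying the weights by a large $\gamma$ gives \eqref{cstrict}.
\end{proof}

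We also need a replacement for Proposition \ref{long}. The following criterion is in the spirit of the theory of open subsemigroups of Lie groups \cite{ST}. We give a direct proof.

\begin{proposition}\label{semi}
Let $\Sg$ be a nonempty open semigroup of invertible $N\times N$ matrices, $N\geq 1$, such that $D\Sg\subset\Sg$ for all positive diagonal $D$. Suppose that, for each $1\le k<N$, the leading principal minor of order $k$ vanishes somewhere on $\Sg$. Then $\Sg\supset GL_N^+$.
\end{proposition}
\begin{proof}
Since $\Sg$ is open, it suffices to show that it contains a positive multiple of $I$. For $N=1$, take a square. For $N\ge2$ we use induction. Let $X'$ denote the leading block of $X$ of order $N-1$, let $\Delta_s=\diag(1,\dots,1,s)$, and let $\mathcal T=\{X':X\in\Sg\}$. The set $\mathcal T$ is open.

Let $X,Y\in\Sg$, with $X'$ invertible. We have $(X\Delta_sY)'=X'Y'+sab^*$, where $a$ comes from the last column of $X$ and $b$ from the last row of $Y$. For small $s>0$, replacing $Y'$ by $Y'-s(X')^{-1}ab^*$ keeps $Y$ in $\Sg$. Hence
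\begin{equation}\label{mult}
X'Y'\in\mathcal T .
\end{equation}
So the invertible elements of $\mathcal T$ form a nonempty open semigroup, invariant under left multiplication by positive diagonal matrices. For $k<N-1$, the leading minor of order $k$ vanishes somewhere on it. To see this, perturb a singular leading block of order $k$ to have rank $k-1$. The determinant of order $N-1$ is then a nonzero polynomial in the remaining entries. By induction, $\mathcal T\supset GL_{N-1}^+$.

The open set $\mathcal T$ contains a singular matrix, hence a matrix $Y'$ with one-dimensional kernel. Every matrix with the same kernel has the form $BY'$ with $B\in GL_{N-1}^+$, so it lies in $\mathcal T$ by \eqref{mult}. Thus there is $X\in\Sg$ such that $X'$ is similar to a single nilpotent Jordan block.

For $B$ near $X'$, let $X_B\in\Sg$ be $X$ with its leading block replaced by $B$, and write
\[
\det(zI-\Delta_sX_B)=z^N+c_1z^{N-1}+\dots+c_N .
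\]
At $s=0$ this polynomial is $z\det(zI-B)$. So at $s=0$ the map $B\mapsto(c_1,\dots,c_{N-1})$ vanishes at $X'$, and it is a submersion there, as companion matrices show. By the implicit function theorem, for small $s>0$ there is $B$ near $X'$ with $c_1=\dots=c_{N-1}=0$. The Cayley--Hamilton theorem gives $(\Delta_sX_B)^{2N}=c_N^2I$, and $c_N\ne0$.
\end{proof}

A \emph{word of length $m$} is a tuple $\omega=(D_1,\dots,D_{nm})$ of positive diagonal matrices. Put $\Phi(\omega)=D_{nm}W_{nm}\cdots D_1W_1$. Let $\Sg_m$ be the image of the set of words of length $m$ at which $\Phi$ is a submersion.

\begin{proposition}\label{ident}
If $\WW$ is not $k$-coherent for any $1\le k<N$, then $I\in\Sg_m$ for all sufficiently large $m$ with $\det(W_n\cdots W_1)^m>0$.
\end{proposition}
\begin{proof}
Each $\Sg_m$ is open and invariant under left multiplication by positive diagonal matrices. Multiplication on either side by $\Phi(\omega)$, with $\omega$ of length $m'$, maps $\Sg_m$ into $\Sg_{m+m'}$. We check the remaining hypotheses of Proposition \ref{semi} for $\Sg=\bigcup_m\Sg_m$.

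\emph{$\Sg$ is nonempty.} Let $T(\omega)$ be the range of the derivative of $\Phi$ at $\omega$, multiplied on the right by $\Phi(\omega)^{-1}$. For the concatenation with $\Phi(\omega\upsilon)=\Phi(\omega)\Phi(\upsilon)$, we have
\[
T(\omega\upsilon)=T(\omega)+\Phi(\omega)T(\upsilon)\Phi(\omega)^{-1}.
\]
Choose $\omega$ with $\dim T(\omega)$ maximal. Then the space $\Phi(\omega)^{-1}T(\omega)\Phi(\omega)$ contains every $T(\upsilon)$. Varying the last two letters of $\upsilon$ shows that it contains all diagonal matrices and all $DBD^{-1}$, where $D$ is positive diagonal and $B=W_n\diag(1,0,\dots,0)W_n^{-1}$. The matrix $B$ has no zero entry by Assumption \ref{generic}, and the functions $d_j/d_l$, $j\ne l$, are linearly independent. So these matrices span all $N\times N$ matrices, and $\Phi$ is a submersion at $\omega$.

\emph{The minors vanish.} Let $\alpha=\{1,\dots,k\}$ with $k<N$, and suppose $\det X[\alpha,\alpha]\ne0$ for all $X\in\Sg$. Fix $X\in\Sg$ and $r=nm\ge n+4$. Then $\det(\Phi(\omega)X)[\alpha,\alpha]$ has constant sign on the connected set of words of length $m$. Let each $D_t$ tend to the coordinate projection onto a set $\alpha_t$ of size $k$, with $\alpha_r=\alpha$. It follows that the nonzero numbers among
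\[
\det(W_1X)[\alpha_1,\alpha]\ \prod_{t=2}^r\det W_t[\alpha_t,\alpha_{t-1}]
\]
all have the same sign. Fix $\alpha_1$ so that the first factor is nonzero. Varying $\alpha_t$ for $3\le t\le r-2$, with its neighbours arbitrary, gives \eqref{coh}. This is a contradiction.

Hence some $\Sg_{m_0}$ is a neighbourhood of $I$. Put $M=W_n\cdots W_1$, so that $\det M^{m_0}>0$. For each $0\le j<m_0$ with $\det M^j>0$, the matrix $M^{-j}$ is a product of $l$ elements of $\Sg_{m_0}$ for all large $l$. Multiplying by $M^j$ gives $I\in\Sg_{lm_0+j}$.
\end{proof}

We arrive at the classification for componentwise activations.

\begin{theorem}\label{comp}
Under Assumption \ref{generic}, the following are equivalent.
\begin{enumerate}
\item $\gamma\WW$ is componentwise universal for all sufficiently large $\gamma$.
\item $\gamma\WW$ is componentwise universal for some $\gamma>0$.
\item $\WW$ is not symmetrizable, and it is not $k$-coherent for any $1\le k<N$.
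\end{enumerate}
\end{theorem}
\begin{proof}
Clearly 1) implies 2). Assume 2). Proposition \ref{energy} shows that $\WW$ is not symmetrizable. Taking $F=I$ gives a componentwise network with $g^m=I$ on an open set. On this set each partial composition of layers has a Lipschitz left inverse, so it pulls null sets back to null sets. The chain rule therefore applies at almost every point. It gives $I=\Phi(\omega)$ for a word $\omega$, whose letters are positive because the product is invertible. If $\WW$ were $k$-coherent, the Cauchy--Binet formula would express each minor of $\Phi(\omega)$ of order $k$ as a sum of nonzero terms of one sign. But $I$ has a vanishing minor of each order $k<N$. This proves 3).

Assume 3). No $\WW^p$ is $1$-coherent, because \eqref{coh} involves only consecutive layers. No $\WW^p$ is symmetrizable either: if $n=1$ and $W_1=\Lambda W_1^*\Lambda'$, the diagonal entries give $\Lambda\Lambda'=I$, so $\Lambda'W_1$ is symmetric. Apply Propositions \ref{ccycle} and \ref{unroll} finitely many times, starting with $p=2$ if $\det(W_n\cdots W_1)<0$. By Proposition \ref{ident}, we reach an $m$ with $I\in\Sg_m$ that is a componentwise unrolling time of $\gamma\WW$ for all large $\gamma$.

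On a neighbourhood $\mathcal O$ of $I$, the map $\Phi$ has a bounded continuous right inverse $X\mapsto\omega(X)$ with values in words of length $m$. Take any such large $\gamma$ that also exceeds all entries of all $\omega(X)$, and put $\mathbf V=(\gamma\WW)^m$. Every $X\in\mathcal O$ is a linear componentwise network with weights $\mathbf V$ and slopes in $(0,1)$. Every componentwise prox $\tau$ is also a componentwise network with weights $\mathbf V$: take $X=I$ and compose the last activation with $\tau$. Since $\mathcal O$ contains $I$ and generates $GL_N^+$, each $F\in\mathcal N_N^c$ is a componentwise network with weights $\mathbf V^p$ for all large $p$.

It remains to show that every large $p$ is a componentwise unrolling time of $\mathbf V$. In the linear network that realizes $X$, the input of each neuron is a nonzero linear functional of the initial state, and it depends continuously on $X$. Choose a plane on which none of these functionals vanishes identically when $X=I$. Let $X_p$ rotate this plane by $2\pi/p$ and fix its orthogonal complement. For large $p$ we have $X_p\in\mathcal O$, and none of the functionals for $X_p$ vanishes identically on the plane. The maps $X_p^a-X_p^b$, $0\le a<b<p$, are invertible on the plane. So the orbit of a generic point of the plane gives each neuron $p$ distinct inputs. The ratios in \eqref{cstrict} are the slopes, so this orbit is a componentwise strict $p$-cycle of $\mathbf V$.

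By Proposition \ref{unroll}, $mp$ is a componentwise unrolling time of $\gamma\WW$. Thus $g^{mp}=\Theta F\Theta^{-1}$ near $\Theta(K)$ for some componentwise network $g$ with weights $\gamma\WW$. This proves 1).
\end{proof}

\begin{corollary}
Let $N\ge3$, and let the entries of $W_1,\dots,W_n$ be independent with symmetric densities. With probability at least $1-(N-1)2^{1-N}$, all large multiples of $\WW$ are componentwise universal.
\end{corollary}
\begin{proof}
Almost surely, Assumption \ref{generic} holds and $\WW$ is not symmetrizable. For a diagonal sign matrix $S$, replacing $W_1$ by $SW_1$ preserves the distribution. It multiplies each column of $s_1$ entrywise by $\beta\mapsto\det S[\beta,\beta]$, and it preserves each row of $s_2$ up to sign. For $1\le k<N$, this function of $\beta$ is constant only if $S=\pm I$. Hence at most two of the $2^N$ choices of $S$ give $k$-coherent weights. Summing over $k$ gives the bound.
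\end{proof}

\begin{remark}
In Theorem \ref{comp} the gain does not depend on the target $F$. The activations, the delay $m$ and the scale of $E$ do depend on $F$ and $K$, and we give no bounds for them. All neurons may share one activation function. Each neuron uses its activation only on a bounded interval, so translates of these pieces can be joined into one graph, and the biases absorb the translations. Our theorems concern guarantees that depend on the weights alone. They do not classify networks with a prescribed activation such as ReLU, and Theorem \ref{comp} does not assert that coherent weights exclude chaos.
\end{remark}

We end with the continuous-time model that motivated the question in \cite{PR}.

\begin{remark}
Consider the Hopfield equation
\begin{equation}\label{hop}
x'(t)=-x(t)+W\sigma(x(t))+b,
\end{equation}
where $W$ has positive diagonal and no vanishing minor. Suppose that \eqref{hop} has no nonconstant periodic solution, for any $b$ and any $\sigma$ acting coordinatewise by nondecreasing Lipschitz functions. If some $DW$ with $D$ nonnegative diagonal had a nonreal eigenvalue with positive real part, we could scale $D$ to make that real part equal to $1$. The matrix $-I+WD$ would then have a nonzero imaginary eigenvalue, and $\sigma=D$, $b=0$ would give a periodic solution. So Proposition \ref{spec} applies. Either $\Lambda W$ is symmetric for a positive diagonal $\Lambda$, or $W$ becomes entrywise positive after changing the signs of some neurons. In this class of matrices, freedom from oscillation for all activations therefore forces either the hypothesis of Hopfield and Cohen--Grossberg \cite{Hop,CG} or that of Hirsch \cite{Hir}.
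\end{remark}

\end{document}
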